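\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\allowdisplaybreaks

\begin{document}

\title{Convergence of the truncated Newton-GADI method for the complex continuous-time algebraic Riccati equation: a shift condition replaces the stabilizing initial guess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
The Newton-GADI method solves the Lyapunov equation of each Newton step for an algebraic Riccati equation by the general alternating-direction implicit (GADI) iteration, started from the current Newton iterate. Its convergence theorem concerns infinitely many inner steps with a stable closed-loop matrix. In this paper, we analyze the method when the inner loops are cut off arbitrarily, after at least one and at most a fixed number of steps. For a stabilizable and detectable problem with semi-definite weights, we prove that the iterates converge to the stabilizing solution from any positive semi-definite initial matrix, stabilizing or not, provided that the shifts lie in a compact set to the right of a finite threshold determined by that matrix. Every fixed relaxation parameter in $[0,2)$ is allowed, so the warm-started Newton-ADI method is included. No inner accuracy condition or line search is needed. The threshold cannot be lowered by any constant factor. Moreover, for fixed parameters we determine the sharp asymptotic rate per GADI step.

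\section{Introduction}

We study the complex continuous-time algebraic Riccati equation (CARE)
\begin{align}
\calR(X):=A^*X+XA-XKX+Q=0,
\label{eq:CARE}
\end{align}
where $A,K,Q\in\bbC^{n\times n}$, $K=BB^*$ and $Q=Q^*$. A Hermitian matrix $X$ is called stabilizing if $A-KX$ is stable, that is, if all its eigenvalues have negative real parts. The CARE has at most one stabilizing solution $X_*$. In linear-quadratic control, $u=-B^*X_*p$ is the optimal feedback for the system $\dot p=Ap+Bu$ with cost $\int_0^\infty(p^*Qp+u^*u)\,dt$.

The pair $(A,K)$ is stabilizable if $A-KJ$ is stable for some $J$, and $(A,Q)$ is detectable if $A-JQ$ is stable for some $J$. The following existence result is classical.

\begin{thm}[see \cite{LR}]\label{thm:exist}
Let $Q\ge0$, let $(A,K)$ be stabilizable and let $(A,Q)$ be detectable. Then \eqref{eq:CARE} has exactly one positive semi-definite solution, and this solution is stabilizing.
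\end{thm}

Under these assumptions, Kleinman \cite{Kl} showed that the Newton method converges to $X_*$ from every stabilizing initial matrix. Each Newton step is a Lyapunov equation, which is often solved by the alternating-direction implicit (ADI) iteration \cite{Wa}. Li, Jiang and Zhang \cite{LJZ} used instead the GADI iteration of \cite{JSZ}, which has a shift $\alpha$ and a relaxation parameter $\omega$. Their main theorem \cite[Theorem 2.6]{LJZ} says that, for $\alpha>0$ and $0\le\omega<2$, the inner iterates tend to the next exact Newton iterate. It relies on the stability of the current closed-loop matrix. A low-rank variant is given in \cite{ZX}.

In a computation the inner loop is finite, and stability can then be lost (Example \ref{ex:break}). Feitzinger, Hylla and Sachs \cite{FHS} proved local convergence of the inexact Newton method under a forcing condition. They also proved monotone convergence from a stabilizing initial matrix under semi-definiteness conditions on the inner residuals; see also \cite{Hy}. Benner, Heinkenschloss, Saak and Weichelt \cite{BHSW} added a line search, and their theorem on convergence to $X_*$ assumes that the closed-loop matrices remain stable. Schulze and Saak \cite{SS} developed a warm-started low-rank ADI iteration and tested it inside the Newton method. Truncated evaluation steps are also familiar from modified policy iteration \cite{PS} and its continuous-time linear-quadratic version \cite{LPC}.

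A stabilizing initial matrix can be avoided by changing the method. Examples are the Riccati ADI iteration \cite{BBKS}, bias policy iteration \cite{JZ}, and the finite-horizon bootstrap of \cite{WZ}, where homotopy methods are also reviewed. To our knowledge, there has been no convergence theorem for the truncated Newton-ADI or Newton-GADI method itself from general non-stabilizing initial matrices.

We prove such a theorem (Theorem \ref{thm:main}). In its simplest form it reads as follows. Under the assumptions of Theorem \ref{thm:exist}, take any $X_0>0$, any $\omega\in[0,2)$ and any shift with
\begin{align*}
\re\alpha>\max\Big\{0,\ \tfrac12\lambda_{\max}\big(X_0^{-1}\calR(X_0)\big)\Big\}.
\end{align*}
Then the Newton-GADI iterates converge to $X_*$ for every bounded sequence of positive inner step numbers. The closed-loop matrices may be unstable for many Newton steps, during which the inner iteration is a divergent one. The main difficulty is to show that the iterates remain bounded. We do this with a potential function built from the residual, measured in the metric of the current iterate.

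Section \ref{sec:alg} describes the algorithm, proves its convergence, and treats the rate and the choice of parameters. Section \ref{sec:ex} gives exactly computable examples which show the role of the hypotheses. Section \ref{sec:con} contains concluding remarks.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\Lambda(\cdot)$ and $\rho(\cdot)$ for the spectral norm, the Frobenius norm, the spectrum and the spectral radius. Inequalities between Hermitian matrices refer to the semi-definite order. For $Z>0$ and Hermitian $H$ we put $\|H\|_Z=\|Z^{1/2}HZ^{1/2}\|_F$. Thus $\|H\|_Z^2=\tr[(ZH)^2]$ and $H\le\|H\|_ZZ^{-1}$.

\section{The truncated Newton-GADI algorithm}\label{sec:alg}

\subsection{Iteration schemes}

For a Hermitian iterate $X_k$, define
\begin{align*}
A_k=KX_k-A,\qquad F_k=X_kKX_k+Q,\qquad L_k(Z)=F_k-A_k^*Z-ZA_k .
\end{align*}
The exact Newton step solves $L_k(Z)=0$. Expanding the products gives
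\begin{align}
\calR(Z)=L_k(Z)-(Z-X_k)K(Z-X_k).
\label{eq:RL}
\end{align}
One GADI step $Z\mapsto Z'$ for this Lyapunov equation is
\begin{align}
\begin{cases}
(\bar\alpha I+A_k^*)Z_{1/2}=Z(\bar\alpha I-A_k)+F_k,\\
Z'(\alpha I+A_k)=Z(\alpha I+A_k)+(2-\omega)(\re\alpha)(Z_{1/2}-Z).
\end{cases}
\label{eq:GADI}
\end{align}
For real $\alpha$ this is the scheme of \cite{LJZ}, and for $\omega=0$ it is the ADI step.

\begin{algorithm}[H]
\caption{(Truncated Newton-GADI Algorithm)}\label{alg}
Given a Hermitian matrix $X_0$, an integer $\ell_{\max}\ge1$, a compact set $\calS$ in the open right half-plane, and $\Omega=\{0\}\cup[\omega_-,\omega_+]$ with $0<\omega_-\le\omega_+<2$, repeat for $k=0,1,\dots$

\quad Step 1. Form $A_k$ and $F_k$, and set $Z=X_k$.

\quad Step 2. Apply $\ell_k$ steps \eqref{eq:GADI} to $Z$, where $1\le\ell_k\le\ell_{\max}$. Each step may use its own $\alpha\in\calS$ and $\omega\in\Omega$.

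\quad Step 3. Let $X_{k+1}$ be the result.
\end{algorithm}

The numbers $\ell_k$ and the parameters may be chosen by any rule. In particular, the inner stopping tests of both algorithms in \cite{LJZ} are covered, with arbitrary tolerances, as long as one step is always made.

For a given step we use the notation
\begin{gather*}
a=\re\alpha,\qquad \theta=1-\omega/2,\qquad M=(\alpha I+A_k)^{-1},\qquad C=(\bar\alpha I-A_k)M=2aM-I,\\
G=2aM^*F_kM,\qquad \Delta=2aM^*L_k(Z)M .
\end{gather*}
Then $1-\omega_+/2\le\theta\le1$, and either $\theta=1$ or $1-\theta\ge\omega_-/2$. Eliminating $Z_{1/2}$ from \eqref{eq:GADI} gives $Z'=Z+\theta\Delta$. For every matrix $H$,
\begin{align}
C^*HC-H=-2aM^*(A_k^*H+HA_k)M.
\label{eq:cayley}
\end{align}
Taking $H=Z$ and $H=L_k(Z)$, we obtain relaxed forms of the usual ADI recursions (cf.\ \cite{SS}):
\begin{align}
Z'&=(1-\theta)Z+\theta\hat Z,\qquad \hat Z:=Z+\Delta=C^*ZC+G,\label{eq:Z}\\
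L_k(Z')&=(1-\theta)L_k(Z)+\theta C^*L_k(Z)C.\label{eq:L}
\end{align}

\subsection{Convergence analysis}

For Hermitian $X_0$, let $\gamma(X_0)$ be the infimum of all $\gamma\ge0$ for which some Hermitian $U$ satisfies
\begin{align}
U<X_0,\qquad \calR(U)>0,\qquad \calR(X_0)\le2\gamma(X_0-U).
\label{eq:gamma}
\end{align}
If there is no such $\gamma$, put $\gamma(X_0)=\infty$. The algorithm does not use $U$. In the standard setting the threshold is finite and easy to estimate.

\begin{proposition}\label{prop:gamma}
Let $Q\ge0$, let $(A,Q)$ be detectable and let $X_0\ge0$. Then $\gamma(X_0)<\infty$. Moreover, $\gamma(X_0)\le\gamma$ whenever $\gamma\ge0$ and $\calR(X_0)\le2\gamma X_0$.
\end{proposition}

\begin{proof}
Choose $J$ with $A-JQ$ stable, and $H>0$ with $(A-JQ)^*H+H(A-JQ)=-I$. Then
\[
A^*H+HA=-I+QJ^*H+HJQ\le-\tfrac12I+\kappa Q,\qquad \kappa=2\|HJQ^{1/2}\|^2 .
\]
For $U=-\varepsilon H$ and small $\varepsilon>0$ we get $\calR(U)\ge\frac\varepsilon2I+(1-\varepsilon\kappa)Q-\varepsilon^2HKH>0$. Both claims follow from $X_0-U>X_0\ge0$.
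\end{proof}

Our main result is the following.

\begin{thm}\label{thm:main}
For the CARE \eqref{eq:CARE}, let $(A,K)$ be stabilizable, and let $X_0$ be a Hermitian matrix with
\begin{align}
\beta:=\min_{\alpha\in\calS}\re\alpha>\gamma(X_0).
\label{eq:cond}
\end{align}
Then the stabilizing solution $X_*$ exists, every step of Algorithm \ref{alg} is well defined, and $\|X_k-X_*\|=O(q^k)$ for some $q<1$. In particular, $X_k$ is stabilizing for all large $k$.
\end{thm}

We first normalize the problem. Choose $\gamma\in[0,\beta)$ and $U$ satisfying \eqref{eq:gamma}. Replace $A$ by $A-KU$, $Q$ by $\calR(U)$, and every iterate $Z$ by $Z-U$. This preserves stabilizability, the matrices $A_k$ and the Riccati residuals. By \eqref{eq:RL} it preserves the Lyapunov residuals as well, and hence the iteration. So we may assume
\begin{align}
Q>0,\qquad X_0>0,\qquad \calR(X_0)\le2\gamma X_0,\qquad 0\le\gamma<\beta .
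\label{eq:normal}
\end{align}
Lemmas \ref{lem:inv}--\ref{lem:contr} are proved under \eqref{eq:normal}. The letters $c,c_0,c_1,\dots$ denote positive constants which may depend on $A,B,Q,X_0,\gamma,\calS,\Omega,\ell_{\max}$, but not on the step. The value of $c$ may change between occurrences. The inner iterates of the $k$-th Newton step include $X_k$ and $X_{k+1}$.

\begin{lemma}\label{lem:inv}
All steps are well defined, and $G\ge gI$ for a constant $g>0$. Every inner iterate $Z$ of the $k$-th Newton step satisfies $Z\ge c_0I$ and $L_k(Z)\le2\gamma Z$.
\end{lemma}

\begin{proof}
Suppose that $Z>0$ and $L_k(Z)\le2\gamma Z$, as is true initially. Then
\begin{align}
V:=Z(\alpha I+A_k)+(\alpha I+A_k)^*Z=2aZ-L_k(Z)+F_k>0,
\label{eq:V}
\end{align}
so $\alpha I+A_k$ is nonsingular. If $y=Mx$, then $x=(\alpha I-A)y+B(B^*X_ky)$. Since $Q>0$, this gives $\|x\|^2\le c\,y^*F_ky$, with $c$ independent of $X_k$. Hence $G\ge gI$. By \eqref{eq:Z} and \eqref{eq:L}, we have $Z'\ge\theta gI$ and
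\begin{align}
L_k(Z')\le2\gamma(Z'-\theta G).
\label{eq:decr}
\end{align}
Finally, $L_{k+1}(X_{k+1})=\calR(X_{k+1})\le L_k(X_{k+1})$ by \eqref{eq:RL}. The induction therefore continues into the next Newton step.
\end{proof}

\begin{remark}
For $\gamma=0$, Lemma \ref{lem:inv} says that the iterates decrease, so they are bounded. This is the classical monotonicity mechanism of \cite{Kl,PS}. For $\gamma>0$, the lemma gives a Riccati inequality for the shifted matrix $A-\gamma I$; shifted matrices also underlie \cite{JZ} and the homotopy methods. This inequality alone allows exponential growth of the iterates, which the next three lemmas exclude for controllable pairs.
\end{remark}

To an inner iterate $Z$ of the $k$-th Newton step we attach
\begin{align*}
P=Z^{-1},\qquad N=2\beta Z-L_k(Z),\qquad Y=PNP,\qquad \Theta=\tr[(PN)^2]=\|Y\|_Z^2 .
\end{align*}
Primes denote the same quantities for $Z'$, with the same $k$. The matrix $V'$ is given by \eqref{eq:V} with $Z'$ in place of $Z$ and the same $\alpha$. Lemma \ref{lem:inv} and $a\ge\beta>\gamma$ give
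\begin{align}
Z\le cN,\qquad P\le cY,\qquad N+F_k\le V .
\label{eq:order}
\end{align}
By \eqref{eq:V}, the matrix $V^{-1/2}ZM^{-1}V^{-1/2}$ has Hermitian part $I/2$, so its inverse has norm at most $2$. Together with $Y\le PVP$, this yields
\begin{align}
\|V^{1/2}MPV^{1/2}\|\le2,\qquad \|V^{1/2}MY^{1/2}\|\le2 .
\label{eq:res}
\end{align}
Furthermore, \eqref{eq:RL} implies
\begin{align*}
0<Y\le P\big(2\beta Z-\calR(Z)\big)P=\calY(P):=K+(\beta I-A)P+P(\beta I-A)^*-PQP,
\end{align*}
and $Y=\calY(P)$ for $Z=X_k$. Since $P\le c_0^{-1}I$, we have $\tr Y\le c$. All these bounds hold for the primed quantities too, with the same $M$.

\begin{lemma}\label{lem:inner}
For a GADI step define $d\ge0$ by $d^2=(1-\theta)\|Y'-Y\|_Z^2+\theta\|CY'C^*-Y\|_Z^2$. Then
\begin{align*}
\Theta'\le\Theta-d^2-c_1\tr(Y'Z'Y')+c .
\end{align*}
\end{lemma}

\begin{proof}
Since $ZYZ=N$, every Hermitian $H$ satisfies
\begin{align}
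2\tr(NH)-\|H\|_Z^2=\Theta-\|H-Y\|_Z^2 .
\label{eq:square}
\end{align}
We start from $\Theta'=2\tr(N'Y')-\tr[(Z'Y')^2]$. By \eqref{eq:Z}, \eqref{eq:L} and $G\ge gI$,
\begin{align*}
N'&=(1-\theta)N+\theta C^*NC+2\beta\theta G,\\
\tr[(Z'Y')^2]&=(1-\theta)\|Y'\|_Z^2+\theta\tr[(\hat ZY')^2]-\theta(1-\theta)\tr[(\Delta Y')^2],\\
\tr[(\hat ZY')^2]&=\|CY'C^*\|_Z^2+\tr(GY'C^*ZCY')+\tr(GY'\hat ZY')\\
&\ge\|CY'C^*\|_Z^2+g\tr(Y'\hat ZY').
\end{align*}
Apply \eqref{eq:square} to $H=Y'$ and to $H=CY'C^*$, and use $\hat Z=Z'+(1-\theta)\Delta$. We get
\begin{align*}
\Theta'\le{}&\Theta-d^2-\theta g\tr(Y'Z'Y')+4\beta\theta\tr(GY')\\
&+\theta(1-\theta)\Big(\tr[(\Delta Y')^2]-g\tr(Y'\Delta Y')\Big).
\end{align*}
By \eqref{eq:order} and \eqref{eq:res}, $\tr(GY')=2a\|F_k^{1/2}MY'^{1/2}\|_F^2\le c$.

The second line vanishes if $\theta=1$. Otherwise $N\le N'/(1-\theta)\le cV'$. As $-N\le L_k(Z)\le2\gamma Z\le cN$, we have $\pm L_k(Z)\le cV'$, and \eqref{eq:res} gives $\|Y'^{1/2}\Delta Y'^{1/2}\|\le c$. Hence $\tr[(\Delta Y')^2]\le c$ and $|\tr(Y'\Delta Y')|\le c\tr Y'\le c$.
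\end{proof}

Next we account for the change from $L_k$ to $L_{k+1}$. For $X>0$ set
\begin{align*}
\Phi(X)=\|\calY(X^{-1})\|_X^2,\qquad \Gamma(X)=\|X^{1/2}\calY(X^{-1})\|_F^2 .
\end{align*}
Thus $\Phi(X_k)$ is the value of $\Theta$ at the start of the $k$-th Newton step.

\begin{lemma}\label{lem:outer}
For all $k$, we have $\Phi(X_{k+1})+c_2\Gamma(X_{k+1})\le\Phi(X_k)+c_3$.
\end{lemma}

\begin{proof}
Fix $k$. For one of its GADI steps put
\[
f=X_kB,\qquad e=(Z-X_k)B,\qquad e'=(Z'-X_k)B,\qquad b=MB .
\]
From $CB=2ab-B$, $ZB=f+e$ and $C+I=2aM$, we find that $\hat ZB-f=C^*(2aZb-e)+2aM^*(F_kb-f)$. Therefore
\begin{align}
e'=(1-\theta)e+\theta C^*w+2a\theta M^*h,\qquad w=2aZb-e,\quad h=F_kb-f .
\label{eq:e}
\end{align}
Let $\eta=1+\|P^{1/2}e\|$. We have $b=MP(f+e)$, $ff^*\le F_k\le V$ and $V^{-1}\le cP$. Hence \eqref{eq:res} gives $\|V^{1/2}b\|\le c\eta$. Using $ZYZ=N$, \eqref{eq:order} and the primed form of \eqref{eq:res}, we obtain
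\begin{equation}
\begin{gathered}
\|P^{1/2}w\|\le c\eta,\qquad \|Y^{1/2}w\|\le\|Y^{1/2}e\|+c\eta,\\
\|Y'^{1/2}M^*h\|\le2\|V'^{-1/2}h\|\le2\|F_k^{-1/2}h\|\le c\eta .
\end{gathered}
\label{eq:three}
\end{equation}

By \eqref{eq:Z}, $(1-\theta)Z\le Z'$ and $\theta C^*ZC\le Z'$. Equivalently, $(1-\theta)P'\le P$ and $\theta CP'C^*\le P$. Also $P'\le cY'$. So \eqref{eq:e} and \eqref{eq:three} give $\|P'^{1/2}e'\|\le c\eta$. The inner loop starts with $e=0$ and has at most $\ell_{\max}$ steps. Consequently $\eta\le c$ and $\|P'^{1/2}e'\|\le c$ throughout.

The definition of $d$ implies $(1-\theta)Y'\le Y+dP$ and $\theta CY'C^*\le Y+dP$. Using \eqref{eq:e} and \eqref{eq:three} again, we get
\[
\|Y'^{1/2}e'\|\le2\|Y^{1/2}e\|+c\,(1+\sqrt d\,).
\]
Let $d_1,\dots,d_{\ell_k}$ be the values of $d$ in this Newton step. From now on primes refer to its last GADI step, so that $Z'=X_{k+1}$. Iterating the last inequality gives $\|Y'^{1/2}e'\|^2\le c(1+\sum_id_i)$.

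By \eqref{eq:RL}, $2\beta X_{k+1}-\calR(X_{k+1})=N'+e'e'^*$, that is, $\calY(P')=Y'+P'e'e'^*P'$. It follows that
\begin{align*}
\Phi(X_{k+1})&=\Theta'+2\tr(e'^*Y'e')+\|e'^*P'e'\|_F^2\le\Theta'+c\Big(1+\sum_id_i\Big),\\
\Gamma(X_{k+1})&\le2\tr(Y'Z'Y')+2\|P'^{1/2}e'e'^*P'\|_F^2\le2\tr(Y'Z'Y')+c .
\end{align*}
Summing Lemma \ref{lem:inner} over the inner loop gives
\[
\Theta'\le\Phi(X_k)-\sum_id_i^2-c_1\tr(Y'Z'Y')+c .
\]
Since $cd_i-d_i^2\le c^2/4$, the claim follows with $c_2=c_1/2$.
\end{proof}

Recall that $(A,B)$ is controllable if and only if $\ker B^*$ contains no nonzero $A^*$-invariant subspace.

\begin{lemma}\label{lem:contr}
If $(A,B)$ is controllable, then $X_k\to X_*$.
\end{lemma}

\begin{proof}
We first show that $\mathcal D_t=\{X\ge c_0I:\ \Gamma(X)\le t\}$ is compact for every $t\ge0$. It is closed. If it were unbounded, it would contain a sequence whose inverses $P_j$ converge to a singular matrix $P_\infty\ge0$. For $p\in\ker P_\infty$,
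\[
\|\calY(P_j)p\|\le\|\calY(P_j)P_j^{-1/2}\|\,\|P_j^{1/2}p\|\le\sqrt t\,\|P_j^{1/2}p\|\to0 .
\]
Thus $0=\calY(P_\infty)p=Kp-P_\infty A^*p$. Multiplying by $p^*$ gives $B^*p=0$, and then $P_\infty A^*p=0$. So $\ker P_\infty$ is an $A^*$-invariant subspace of $\ker B^*$, which is a contradiction.

By Lemma \ref{lem:outer}, for each $k$ either $\Phi(X_{k+1})\le\Phi(X_k)$ or $X_{k+1}\in\mathcal D_{c_3/c_2}$. The continuous function $\Phi$ is bounded on this compact set. Hence the sequence $\Phi(X_k)$ is bounded. Since $\Phi\ge0$, Lemma \ref{lem:outer} now shows that $\Gamma(X_k)$ is bounded, and therefore $X_k$ is bounded.

Number the iterates of all GADI steps consecutively as $Z_0=X_0,Z_1,Z_2,\dots$. From \eqref{eq:order} and \eqref{eq:res} we have $M^*ZM\le cZ$, so $Z_{j+1}\le(1+c\gamma)Z_j$. As $\ell_k\le\ell_{\max}$, the sequence $Z_j$ is bounded too. Thus $\theta G\ge\kappa Z'$ at every step, for a constant $\kappa\in(0,1)$.

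The derivation of \eqref{eq:decr} applies with any smaller nonnegative number in place of $\gamma$. By induction, $L_k(Z_j)\le2\gamma(1-\kappa)^jZ_j$, where $k$ is the current Newton step. It follows that
\[
Z_{j+1}\le Z_j+c(1-\kappa)^jI .
\]
The sequence $Z_j+c\kappa^{-1}(1-\kappa)^jI$ is then nonincreasing and bounded below, so $Z_j$ converges to some $X_\infty>0$. In the first GADI step of the $k$-th Newton step,
\[
2a\theta\,\calR(X_k)=(\alpha I+A_k)^*(Z'-Z)(\alpha I+A_k)\to0\qquad(k\to\infty).
\]
Hence $\calR(X_\infty)=0$, and $X_\infty=X_*$ by Theorem \ref{thm:exist}.
\end{proof}

To pass to stabilizable pairs we need a local result which is uniform in the data. Let $X_*$ be a Hermitian solution of \eqref{eq:CARE}, and put $A_*=KX_*-A$, $E_k=X_k-X_*$ and $W=Z-X_*$. Then $A_k=A_*+KE_k$ and $L_k(Z)=E_kKE_k-A_k^*W-WA_k$. By \eqref{eq:cayley},
\begin{align}
W'=(1-\theta)W+\theta\big(C^*WC+2aM^*E_kKE_kM\big).
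\label{eq:W}
\end{align}

\begin{lemma}\label{lem:local}
Let $-A_\circ$ be stable. There are $\delta>0$ and $q<1$, depending only on $A_\circ,K,\calS,\Omega$, with the following property. If $\|A_*-A_\circ\|\le\delta$ and $\|E_{k_0}\|\le\delta$ for some $k_0$, then the errors of all inner iterates of the $k$-th Newton step are $O(q^k)$.
\end{lemma}

\begin{proof}
Take $H>0$ with $A_\circ^*H+HA_\circ=I$, and put $|W|=\|H^{-1/2}WH^{-1/2}\|$. By \eqref{eq:cayley} and the compactness of $\calS$, there are $q_0<1$ and a neighborhood of $A_\circ$ such that $C^*HC\le q_0H$ and $M$ is bounded whenever $A_k$ lies in this neighborhood. There \eqref{eq:W} gives
\begin{align}
|W'|\le q_1|W|+c_4|E_k|^2,
\label{eq:loc}
\end{align}
where $q_1<1$ and $c_4$ depend only on $A_\circ,K,\calS,\Omega$. Suppose also that $c_4|E_k|\le(1-q_1)/2$. Starting from $W=E_k$, induction over the inner loop gives $|W'|\le q|E_k|$ with $q=(1+q_1)/2$. For small $\delta$, both conditions therefore hold for every $k\ge k_0$.
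\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:normal}. Then $X_*$ exists by Theorem \ref{thm:exist}, and the iteration is well defined by Lemma \ref{lem:inv}. After a unitary change of basis,
\[
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},
\]
with $(A_{11},B_1)$ controllable. Either diagonal block may be absent.

All matrices $A_k$ and $M$ are block upper triangular. Hence the leading blocks $(X_k)_{11}$ are the iterates of Algorithm \ref{alg} for the data $(A_{11},B_1,Q_{11})$, which inherit \eqref{eq:normal}. The stabilizing solution for these data is $(X_*)_{11}$. By Lemma \ref{lem:contr}, $(E_k)_{11}\to0$.

Let $A_\circ$ be the block diagonal part of $A_*$. Take $\delta$ from Lemma \ref{lem:local}, and fix $k_0$ with $\|(E_{k_0})_{11}\|<\delta$. Put $D=\diag(I,\varepsilon I)$ with $\varepsilon>0$. Since $DKD=K$, the matrices $DX_kD$ are the iterates, with the same parameters, for the CARE with coefficients $(D^{-1}AD,K,DQD)$. That equation has the solution $DX_*D$. As $\varepsilon\to0$,
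\[
D^{-1}A_*D\to A_\circ,\qquad DE_{k_0}D\to\diag\big((E_{k_0})_{11},0\big).
\]
So Lemma \ref{lem:local} applies to the scaled equation for a sufficiently small fixed $\varepsilon$. This gives $\|E_k\|=O(q^k)$.
\end{proof}

\subsection{Parameter selection}

Theorem \ref{thm:main} provides an initial matrix which requires no stabilization procedure.

\begin{corollary}\label{cor:start}
Under the assumptions of Theorem \ref{thm:exist}, let $\mu=\max\{0,\frac12\lambda_{\max}(A+A^*)\}$, and suppose that $\beta=\min_{\alpha\in\calS}\re\alpha>\mu$. Then Algorithm \ref{alg} converges to $X_*$ from $X_0=\sigma I$ for every $\sigma>\|Q\|/(2(\beta-\mu))$.
\end{corollary}

\begin{proof}
We have $\calR(\sigma I)\le(2\mu\sigma+\|Q\|)I$. Proposition \ref{prop:gamma} gives $\gamma(\sigma I)\le\mu+\|Q\|/(2\sigma)<\beta$.
\end{proof}

If $A+A^*\le0$, every compact set of shifts in the open right half-plane is therefore admissible. By Proposition \ref{prop:gamma}, the same holds for general $A$ when $X_0\ge0$ and $\calR(X_0)\le0$. This is the case after one exact Newton step from a stabilizing matrix.

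Next we determine the rate for fixed parameters.

\begin{thm}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:main}, suppose that all steps use the same $\alpha$ and $\omega$. Let $s_k=\ell_0+\dots+\ell_{k-1}$ and
\begin{align*}
r(\alpha,\omega)=\frac\omega2+\Big(1-\frac\omega2\Big)\max_{\lambda\in\Lambda(A_*)}\Big|\frac{\bar\alpha-\lambda}{\alpha+\lambda}\Big|^2<1 .
\end{align*}

(i) We have $\limsup_{k\to\infty}\|X_k-X_*\|^{1/s_k}\le r(\alpha,\omega)$.

(ii) If $X_0>X_*$, then $\lim_{k\to\infty}\|X_k-X_*\|^{1/s_k}=r(\alpha,\omega)$.
\end{thm}

\begin{proof}
Let $M_*$ and $C_*$ be the matrices $M$ and $C$ formed with $A_*$. Then $r:=r(\alpha,\omega)=1-\theta+\theta\rho(C_*)^2$.

(i) Given $\varepsilon>0$, choose $H>0$ with $C_*^*HC_*\le(\rho(C_*)^2+\varepsilon)H$. In the corresponding norm $|\cdot|$, inequality \eqref{eq:loc} holds for large $k$ with $q_1=r+2\varepsilon$ and a constant depending on $\varepsilon$. Since $E_k\to0$ and $\ell_k\le\ell_{\max}$, for large $k$ we get
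\[
|E_{k+1}|\le\big((r+2\varepsilon)^{\ell_k}+O(|E_k|)\big)|E_k|\le(r+3\varepsilon)^{\ell_k}|E_k| .
\]
Letting $\varepsilon\to0$ proves (i).

(ii) By \eqref{eq:W}, all errors $W$ are positive semi-definite. Let $x$ be an eigenvector of $C_*$ for an eigenvalue of largest modulus, and put $v=B^*E_kMx$. From $M_*=M+M_*KE_kM$ we get $C_*x=Cx+2aM_*Bv$. By the Cauchy--Schwarz inequality,
\[
\rho(C_*)^2x^*Wx=\|W^{1/2}C_*x\|^2\le\big(1+2a\|W^{1/2}M_*B\|^2\big)\big(\|W^{1/2}Cx\|^2+2a\|v\|^2\big).
\]
Hence \eqref{eq:W} gives $x^*W'x\ge r(1+c\|W\|)^{-1}x^*Wx$. The errors $W$ decay geometrically, so the product of the factors $1+c\|W\|$ over all steps is finite. Since $x^*E_0x>0$, we obtain $x^*E_kx\ge c\,r^{s_k}$. Together with (i), this proves (ii).
\end{proof}

\begin{remark}
The factor $r(\alpha,\omega)$ does not depend on the numbers $\ell_k$. In the setting of (ii), one GADI step per Newton step is thus asymptotically as efficient, per GADI step, as any other bounded schedule. The factor increases strictly with $\omega$, so $\omega=0$ minimizes it.

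The same holds for a fixed Lyapunov equation with $-A_k$ stable. The iteration operator $W\mapsto(1-\theta)W+\theta C^*WC$ has the eigenvalues $1-\theta+\theta\bar\nu\nu'$, where $\nu,\nu'\in\Lambda(C)$. Its spectral radius is therefore exactly $1-\theta+\theta\rho(C)^2<1$. This recovers \cite[Theorem 2.6]{LJZ}. It also shows that the case of \cite[Theorem 2.7(ii)]{LJZ}, in which $\omega>0$ would lower the spectral radius, does not occur.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples can be checked by hand. All satisfy the assumptions of Theorem \ref{thm:exist}.

\begin{example}\label{ex:break}
A stabilizing initial matrix and a positive shift do not suffice once the inner loop is truncated. Let
\[
A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad
K=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
Q=\begin{pmatrix}144&-96\\-96&64\end{pmatrix},
\]
and take $\alpha=\omega=1$, $\ell_0=1$. The matrix $X_0=0$ is stabilizing, but
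\[
X_1=\begin{pmatrix}36&-6\\-6&1\end{pmatrix},\qquad
\alpha I+A_1=\begin{pmatrix}2&-1\\-6&3\end{pmatrix}.
\]
The last matrix is singular, so the algorithm breaks down. On the other hand, $\mu=0$ and $\|Q\|=208$. By Corollary \ref{cor:start}, the same parameters give convergence from $X_0=\sigma I$ for every $\sigma>104$.
\end{example}

\begin{example}\label{ex:sharp}
Let $n=1$, $A=K=1$, $Q=\varepsilon^2$ and $X_0=\varepsilon\in(0,1)$. Then $\calR(X_0)=2X_0$, so $\gamma(X_0)\le1$. The initial value is not stabilizing, and the exact Newton method converges from it to the non-stabilizing root $1-\sqrt{1+\varepsilon^2}$. By Theorem \ref{thm:main}, Algorithm \ref{alg} converges to $X_*=1+\sqrt{1+\varepsilon^2}$ for every fixed $\alpha>1$ and every $\ell_{\max}$.

For $\alpha=1-\varepsilon$ we have $\alpha+A_0=0$, and the first step is undefined. Since $\varepsilon$ is arbitrary, condition \eqref{eq:cond} cannot be replaced by $\beta>\kappa\gamma(X_0)$ for any constant $\kappa<1$.
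\end{example}

\begin{example}
Let $n=1$, $A=0$, $K=Q=1$, $\alpha>0$ and $\ell_k=1$. Then
\[
X_{k+1}=X_k-(2-\omega)\alpha\,\frac{X_k^2-1}{(X_k+\alpha)^2}.
\]
A large iterate decreases by less than $2\alpha$ per step, so the linear rate may set in only after a long initial phase. In contrast, the Riccati difference equation of a controllable system maps all positive semi-definite matrices into one bounded set within $n$ steps. The example shows that Algorithm \ref{alg} has no such property, which is why boundedness requires Lemmas \ref{lem:inner}--\ref{lem:contr}.
\end{example}

\section{Conclusion}\label{sec:con}

For a stabilizable CARE, we have proved that Algorithm \ref{alg} converges to the stabilizing solution whenever its shifts lie to the right of $\gamma(X_0)$. This condition involves only the initial matrix. It replaces both the stability of the closed-loop matrices and the accuracy conditions on the inner iteration. For fixed parameters we have also found the sharp asymptotic rate.

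The analysis is in exact arithmetic. It uses a cap on the inner steps, a compact set of shifts, and relaxation parameters whose nonzero values stay away from $0$ and $2$. We have not determined whether the cap can be removed for non-stabilizing initial matrices, or how low-rank compression affects the result.

\begin{thebibliography}{99}

\bibitem{BBKS} P. Benner, Z. Bujanovi\'c, P. K\"urschner, J. Saak, RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations, Numer. Math. 138 (2018), 301--330.

\bibitem{BHSW} P. Benner, M. Heinkenschloss, J. Saak, H. K. Weichelt, An inexact low-rank Newton-ADI method for large-scale algebraic Riccati equations, Appl. Numer. Math. 108 (2016), 125--142.

\bibitem{FHS} F. Feitzinger, T. Hylla, E. W. Sachs, Inexact Kleinman-Newton method for Riccati equations, SIAM J. Matrix Anal. Appl. 31 (2009), 272--288.

\bibitem{Hy} T. Hylla, Extension of inexact Kleinman-Newton methods to a general monotonicity preserving convergence theory, PhD thesis, Universit\"at Trier, 2011.

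\bibitem{JZ} H. Jiang, B. Zhou, Bias-policy iteration based adaptive dynamic programming for unknown continuous-time linear systems, Automatica 136 (2022), 110058.

\bibitem{JSZ} K. Jiang, X. Su, J. Zhang, A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems, SIAM J. Sci. Comput. 44 (2022), A1960--A1988.

\bibitem{Kl} D. L. Kleinman, On an iterative technique for Riccati equation computations, IEEE Trans. Automat. Control 13 (1968), 114--115.

\bibitem{LR} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.

\bibitem{LPC} J. Y. Lee, J. B. Park, Y. H. Choi, On integral generalized policy iteration for continuous-time linear quadratic regulations, Automatica 50 (2014), 475--489.

\bibitem{LJZ} S. Li, K. Jiang, J. Zhang, A general alternating-direction implicit Newton method for solving complex continuous-time algebraic Riccati matrix equation, arXiv:2203.02163, 2022.

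\bibitem{PS} M. L. Puterman, M. C. Shin, Modified policy iteration algorithms for discounted Markov decision problems, Management Sci. 24 (1978), 1127--1137.

\bibitem{SS} J. Schulze, J. Saak, A unifying framework for ADI-like methods for linear matrix equations and beneficial consequences, arXiv:2406.13477, 2024.

\bibitem{Wa} E. L. Wachspress, Iterative solution of the Lyapunov matrix equation, Appl. Math. Lett. 1 (1988), 87--90.

\bibitem{WZ} J. Wu, Y. Zhu, Data-driven policy iteration without an initial stabilizing policy: a finite-horizon bootstrap method, arXiv:2609.17191, 2026.

\bibitem{ZX} J. Zhang, W. Xun, Low-rank generalized alternating direction implicit iteration method for solving matrix equations, arXiv:2404.06034, 2024.

\end{thebibliography}

\end{document}
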